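\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\Ret}{\mathrm{Ret}}

\title{A Short Curvature-Free Convergence Proof for\\ Riemannian Zeroth-Order SGD}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ma and Huang (2026) showed that stochastic gradient descent with a symmetric two-point estimator converges at the rate $\sqrt{d/T}$ on a complete $d$-dimensional Riemannian manifold. Their proof uses a fourth-order expansion, sixth moments on the sphere, Ricci curvature estimates and a weighted recursion. We prove the theorem from a first-order Taylor bound, a scalar inequality along the sampled line and a plain induction. The proof needs no bound on curvature or on third and fourth derivatives, and it allows every learning rate and perturbation size. It never estimates the mean vector of the gradient estimator, so it also covers their rejection sampler, whose output need not be isotropic. We also derive their mean-squared error bound in a few lines, without its curvature term.
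\end{abstract}

\section{Introduction}
Let $(\calM,g)$ be a $d$-dimensional Riemannian manifold. The problem of interest is
\begin{equation}\label{eq:problem}
\min_{p\in\calM} f(p)=\EE_{\xi\sim\Xi}\,[f_\xi(p)],
\end{equation}
where $f$ and the losses $f_\xi$ are smooth and real-valued, and only values of the losses can be observed. Given a retraction $\Ret$, a perturbation size $\mu>0$ and a unit vector $v\in T_p\calM$, two evaluations give the approximate slope
\begin{equation}\label{eq:slope}
D_\xi(p,v)=\frac{f_\xi(\Ret_p(\mu v))-f_\xi(\Ret_p(-\mu v))}{2\mu}.
\end{equation}
Zeroth-order SGD with learning rate $\eta>0$ starts at a fixed point $p_1$ and iterates
\begin{equation}\label{eq:sgd}
p_{t+1}=\Ret_{p_t}\bigl(-\eta\,D_{\xi_t}(p_t,v_t)\,v_t\bigr).
\end{equation}
Given the past, $\xi_t\sim\Xi$ and $v_t$ are independent, and $v_t$ is uniform on the unit sphere of $T_{p_t}\calM$.

\subsection{Challenges in the Existing Analysis}
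\citet{MH26} first replace an incomplete metric by a complete conformal one (their Theorem 2.6). They then bound the mean-squared error of the estimator (Theorem 2.7). Their analysis culminates in the convergence of \eqref{eq:sgd} under the complete metric (Theorem 2.9), which we call the main theorem.

Its proof rests on Theorem 2.7 and seven lemmas, and has two sources of difficulty. First, the estimator is compared, as a vector, with $\nabla f/d$. The bias and variance computations contract $\nabla^3f$ against spherical moments, and commuting the derivatives brings in the Ricci tensor. Second, the noise is not uniformly bounded but grows with the objective value. This is handled by geometric weights, whose exponential growth must then be controlled through $\eta$ and $\mu$.

\begin{center}
\begin{minipage}{0.86\textwidth}
\textit{\textbf{Q:} Can convergence be proved without the vector error analysis and without the weights?}
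\end{minipage}
\end{center}

\subsection{Contributions}
\textbf{Contribution 1 (Direct Proof of the Main Theorem):} Once $v$ is fixed, the two evaluations and the update all take place along one line of $T_p\calM$. We therefore compare real numbers, and average over $v$ only at the end. If all expected squared gradient norms are large, the expected objective decreases, so the noise bound never exceeds its initial value. These two observations prove Theorem~\ref{thm:sgd}, which implies the main theorem under fewer hypotheses. The entire proof is Appendix~\ref{app:sgd}, and it invokes no other theorem or lemma of this paper or of \citet{MH26}.

\medskip\noindent
\textbf{Contribution 2 (Estimation Error without Curvature):} The mean-squared error bound is no longer needed for convergence, but it too has a short proof. The triangle and Cauchy--Schwarz inequalities replace all tensor computations (Theorem~\ref{thm:mse}).

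\medskip\noindent
\textbf{Contribution 3 (Non-Isotropic Directions):} The convergence proof only needs upper and lower bounds on the second moments of $v$. Proposition~\ref{prop:sampling} gives these for the rejection sampler of \citet{MH26}.

\section{Main Results}
We treat \textit{(i)} the change of metric, \textit{(ii)} the estimation error, \textit{(iii)} the sampling of directions and \textit{(iv)} convergence. A reader interested only in the main theorem needs the two assumptions below, identity \eqref{eq:iso}, Section~\ref{sec:sgd} and Appendix~\ref{app:sgd}.

\begin{assumption}\label{ass:loss}
There is $L>0$ such that, for almost every $\xi$, $\|\nabla^2f_\xi\|_{\mathrm{op}}\le L$ on $\calM$. The infima $f_\xi^*=\inf f_\xi$ satisfy $\EE f_\xi^*>-\infty$.
\end{assumption}

\begin{assumption}\label{ass:ret}
There is $C_\Ret\ge0$ such that, for almost every $\xi$, all $p\in\calM$ and all $w\in T_p\calM$,
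\[
|f_\xi(\Ret_p w)-f_\xi(\exp_p w)|\le C_\Ret\|w\|^2 .
\]
\end{assumption}

These are Assumptions 2.1 and 2.2 of \citet{MH26}, in the form in which their proof uses them (see Appendix~\ref{app:ass}). Their Assumption 2.3 (bounded third and fourth derivatives) and Assumption 2.4 (sectional curvature bounded by $\kappa$) play no part in our convergence proof.

\subsection{Structure-Preserving Metric}
The first result provides a complete metric to work with. Its three conclusions imply the three conditions in the definition of a structure-preserving metric.

\begin{theorem}\label{thm:metric}
For every Riemannian metric $g$ on $\calM$ there is a metric $g'$ such that \textup{(a)} $g'$ is geodesically complete, \textup{(b)} $g'=hg$ for a smooth positive function $h$, and \textup{(c)} $\|\nabla_{g'}F\|_{g'}\le\|\nabla_gF\|_g$ for every smooth $F$.
\end{theorem}

This part is classical \citep{NO61,Gor73}, and we claim no novelty for it. Appendix~\ref{app:metric} records the short argument.

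\subsection{Zeroth-Order Gradient Estimation without Curvature}
\begin{theorem}\label{thm:mse}
Let $(\calM,g)$ be geodesically complete, $f$ smooth, $p\in\calM$ and $\mu>0$. Let $M$ bound $\|\nabla^3f\|_{\mathrm{HS}}$ on $\{\exp_pw:\|w\|\le\mu\}$, and put
\[
\widehat\nabla f(p;v)=\frac{f(\exp_p(\mu v))-f(\exp_p(-\mu v))}{2\mu}\,v .
\]
For $v$ uniform on the unit sphere of $T_p\calM$,
\[
\EE\Bigl\|\widehat\nabla f(p;v)-\frac1d\nabla f(p)\Bigr\|^2\le\frac1d\|\nabla f(p)\|^2+\frac{dM^2\mu^4}{36}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:mse}. Theorem 2.7 of \citet{MH26} gives the bound $\frac{1+\mu^2\kappa^2}{d}\|\nabla f(p)\|^2+\mathcal O(\mu^2)$ for $\mu$ in a bounded range. Theorem~\ref{thm:mse} implies it, since by compactness one $M$ serves for the whole range. When $\mu$ is at most the radius in their Assumption 2.3, one can take $M$ to be their constant $M_3$.

\subsection{Sampling from the Unit Sphere}
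By \emph{uniform} we mean invariant under the linear isometries of $(T_p\calM,g_p)$. Then $\EE\langle e,v\rangle^2$ is the same for all unit vectors $e$, and these values sum to $1$ over an orthonormal basis. Hence
\begin{equation}\label{eq:iso}
\EE\langle u,v\rangle^2=\|u\|^2/d\qquad(u\in T_p\calM).
\end{equation}

Suppose $g_p$ has coordinate matrix $Q\Lambda Q^\top$, with $Q$ orthogonal and $\Lambda=\mathrm{diag}(\lambda_1,\dots,\lambda_d)$. A uniform direction is $v=Q\Lambda^{-1/2}s$, where $s$ is uniform on the Euclidean unit sphere. The proofs of \citet{MH26} use this law. Their Algorithm 1 adds a rejection step, accepting $v$ with probability $(s^\top\Lambda s/\lambda_{\max})^{1/2}$. This changes the law unless $\Lambda$ is scalar, but the second moments stay comparable.

\begin{proposition}\label{prop:sampling}
The accepted vector $v$ satisfies $\frac{\|u\|^2}{d+1}\le\EE\langle u,v\rangle^2\le\frac{2\|u\|^2}{d+1}$ for all $u\in T_p\calM$.
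\end{proposition}

The proof is in Appendix~\ref{app:sampling}. The proposition is needed only to extend the next theorem to that sampler.

\subsection{Convergence of Zeroth-Order SGD}\label{sec:sgd}
Write
\[
f^*=\inf f,\qquad \Delta=f(p_1)-f^*,\qquad \sigma=f^*-\EE f_\xi^*,\qquad K=C_\Ret+L/2 .
\]
Since $f\ge\EE f_\xi^*>-\infty$, both $\Delta$ and $\sigma$ are finite and nonnegative.

\begin{theorem}\label{thm:sgd}
Let $(\calM,g)$ be geodesically complete, and let Assumptions~\ref{ass:loss} and~\ref{ass:ret} hold. For all $\eta,\mu>0$ and $T\ge1$, the iterates \eqref{eq:sgd} satisfy
\begin{equation}\label{eq:main}
\min_{1\le t\le T}\EE\|\nabla f(p_t)\|^2\le\frac{2d\Delta}{\eta T}+8KL\eta(\Delta+\sigma)+dK^2\mu^2(1+4K\eta).
\end{equation}
\end{theorem}

The idea is that if \eqref{eq:main} failed, each of $T$ steps would lower $\EE f$ by more than $\Delta/T$. The proof is in Appendix~\ref{app:sgd}.

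\begin{corollary}[Theorem 2.9 of \citealp{MH26}]\label{cor:main}
Fix $c>0$. In the setting of Theorem~\ref{thm:sgd}, if $\eta\le c\sqrt{d/T}$, then
\[
\min_{1\le t\le T}\EE\|\nabla f(p_t)\|^2\le \mathsf C_1\frac{d}{\eta T}+\mathsf C_2\,\eta+\mathsf C_3\,d^2\mu^2,
\]
with $\mathsf C_1=2\Delta$, $\mathsf C_2=8KL(\Delta+\sigma)$ and $\mathsf C_3=K^2(1+4cK)$. For $\eta=c\sqrt{d/T}$ and $\mu=\mathcal O(d^{-2}\sqrt{d/T})$, the bound is $\mathcal O(\sqrt{d/T})$.
\end{corollary}
\begin{proof}
Use $1+4K\eta\le(1+4cK)d$ in \eqref{eq:main}. For the last claim, $d^2\mu^2=\mathcal O(1/(dT))$.
\end{proof}

Thus $T=\mathcal O(d/\epsilon^4)$ iterations bring the left side below $\epsilon^2$. If $g=hg_E$, then $\|\nabla_{g_E}f\|_{g_E}^2=h\|\nabla_gf\|_g^2$. The same complexity therefore holds for an original metric $g_E$ whenever $h$ is bounded.

\section{Conclusion}
The convergence of Riemannian zeroth-order SGD follows from a quadratic bound on the Taylor remainder and from the second moments of the sampled direction. Completeness is used only so that the exponential map is defined everywhere. Curvature, higher derivatives and weighted sums can all be left out.

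\appendix
\section{Related Literature}
\paragraph{Zeroth-Order Methods}
The Euclidean theory of two-point methods is developed by \citet{NS17} and \citet{GL13}. Apart from \citet{MH26}, the closest work is \citet{LBM23}, which obtains the complexity $\mathcal O(d/\epsilon^4)$ on embedded submanifolds, with Gaussian directions and bounded noise variance. It takes a quadratic bound like \eqref{eq:quad} as a hypothesis, following \citet{BAC19}. The idea that such a bound can stand in for curvature information belongs to those papers. Proposition 2.1 of \citet{LBM23} then bounds the vector bias and the second moment of the estimator, using Gaussian moments up to order six. Our scalar inequality \eqref{eq:line} replaces that step. Working along the sampled line before averaging is familiar from direct search; see \citet{BGR20}.

\paragraph{SGD with Unbounded Noise}
Inequality \eqref{eq:self} and its use in bounding the noise are standard \citep[Lemma 1 and Proposition 2]{KR23}. That paper solves the resulting recursion with geometric weights. So do \citet{Dut23} and \citet{MH26}, and \citet{MH25} adapt the same analysis to Euclidean zeroth-order SGD. We use instead the textbook sufficient-decrease argument for deterministic gradient descent, applied to expectations. The bound it gives could also be extracted from the weighted sum, so the gain here is a shorter proof.

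\section{Preliminaries}
Manifolds are second countable and have no boundary. A retraction is a smooth map $\Ret:T\calM\to\calM$ such that $\Ret_p(0)=p$ and the differential of $\Ret_p$ at $0$ is the identity. The velocity of a geodesic $\gamma$ is parallel. Hence $\gamma$ has constant speed, and $(F\circ\gamma)^{(k)}=\nabla^kF(\gamma',\dots,\gamma')$ for every smooth $F$.

Theorem~\ref{thm:metric} uses two more textbook facts \citep{Lee13}. Every manifold has a countable, locally finite, smooth partition of unity with compact supports. A maximal integral curve of a smooth vector field is defined on all of $\RR$ if it maps each bounded part of its domain into a compact set.

\section{Proofs of the Main Results}
\subsection{Assumptions}\label{app:ass}
The printed statement of Theorem 2.9 in \citet{MH26} needs a few conventions, which we take from its proof. The update has the descent sign, the gradient bound is in expectation, and the final rate takes $\eta$ of exact order $\sqrt{d/T}$. The retraction bound applies to the sampled losses, as in their one-step descent lemma.

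Finally, their constant $B=2L(f^*-\EE f_\xi^*)$ is taken to be finite. This is our condition $\EE f_\xi^*>-\infty$, and it cannot simply be dropped. For example, take $f_\xi(x)=x^2/2+\xi x$ on $\RR$, with $\Ret=\exp$, $\EE\xi=0$ and $\EE\xi^2=\infty$. Then $\EE|f'(p_t)|^2=\infty$ for every $t\ge2$.

\subsection{Proof of Theorem~\ref{thm:metric}}\label{app:metric}
\begin{proof}
Take a locally finite partition of unity $(\varphi_j)_{j\ge1}$ with compact supports, and put
\[
u=\sum_jj\varphi_j,\qquad h=1+\|\nabla_gu\|_g^2,\qquad g'=hg .
\]
Each closed set $\{u\le n\}$ lies in $\bigcup_{j\le n}\operatorname{supp}\varphi_j$, so it is compact. The identity $\|\nabla_{g'}F\|_{g'}=h^{-1/2}\|\nabla_gF\|_g$ gives (c), and also $\|\nabla_{g'}u\|_{g'}\le1$. A $g'$-geodesic of speed $s$ therefore satisfies $u(\gamma(t))\le u(\gamma(0))+s|t|$. For bounded $t$, the integral curve $(\gamma,\gamma')$ of the geodesic vector field stays in a compact subset of $T\calM$. This proves (a).
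\end{proof}

\subsection{Proof of Theorem~\ref{thm:mse}}\label{app:mse}
\begin{proof}
Let $G=\nabla f(p)$. The third derivative of $t\mapsto f(\exp_p(tv))$ is bounded by $M$ on $[-\mu,\mu]$. The even terms of its Taylor expansion cancel in the central difference, so
\[
\|\widehat\nabla f(p;v)-\langle G,v\rangle v\|\le b:=M\mu^2/6 .
\]
By \eqref{eq:iso},
\[
\EE\|\langle G,v\rangle v-G/d\|^2=\Bigl(\frac1d-\frac2{d^2}+\frac1{d^2}\Bigr)\|G\|^2=(d-1)\frac{\|G\|^2}{d^2}.
\]
The triangle inequality in $L^2$, followed by Cauchy--Schwarz in $\RR^2$, gives
\[
\EE\|\widehat\nabla f(p;v)-G/d\|^2\le\Bigl(\sqrt{d-1}\,\frac{\|G\|}{d}+b\Bigr)^2\le d\Bigl(\frac{\|G\|^2}{d^2}+b^2\Bigr).\qedhere
\]
\end{proof}

\subsection{Proof of Proposition~\ref{prop:sampling}}\label{app:sampling}
\begin{proof}
The entries of $s$ are the coordinates of $v$ in a $g_p$-orthonormal basis. After acceptance, $s$ has density proportional to $N(s)=(s^\top\Lambda s)^{1/2}$ on the sphere. Its second-moment matrix has trace $1$, and is diagonal by sign symmetry. By homogeneity, the diagonal entries are proportional to $m_i=\EE[N(z)z_i^2]$, where $z$ is standard Gaussian. Integration by parts gives
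\[
m_i=\EE N(z)+\EE[\lambda_iz_i^2/N(z)] .
\]
The last terms are nonnegative, and their sum over $i$ is $\EE N(z)$. Hence $m_i/\sum_jm_j$ lies between $1/(d+1)$ and $2/(d+1)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sgd}}\label{app:sgd}
\begin{proof}
\textbf{Step 1: Taylor's formula.} Along the geodesic $t\mapsto\exp_p(tw)$, Assumption~\ref{ass:loss} gives
\[
|f_\xi(\exp_pw)-f_\xi(p)-\langle\nabla f_\xi(p),w\rangle|\le\tfrac L2\|w\|^2 .
\]
Taking $w=-\nabla f_\xi(p)/L$ and using $f_\xi\ge f_\xi^*$, we get
\begin{equation}\label{eq:self}
\|\nabla f_\xi(p)\|^2\le2L\,(f_\xi(p)-f_\xi^*).
\end{equation}
Combining the Taylor bound with Assumption~\ref{ass:ret} instead, we get
\begin{equation}\label{eq:quad}
|f_\xi(\Ret_pw)-f_\xi(p)-\langle\nabla f_\xi(p),w\rangle|\le K\|w\|^2 .
\end{equation}
In particular, $\langle\nabla f_\xi(p),w\rangle$ is integrable in $\xi$. Averaging \eqref{eq:quad} shows that its mean is the differential of $f\circ\Ret_p$ at $0$, namely $\langle\nabla f(p),w\rangle$. So \eqref{eq:quad} also holds for $f$.

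\medskip\noindent
\textbf{Step 2: one update along a fixed line.} Fix $p$ and a unit vector $v$, and write
\[
a=\langle\nabla f(p),v\rangle,\qquad a_\xi=\langle\nabla f_\xi(p),v\rangle,\qquad D_\xi=D_\xi(p,v).
\]
Applying \eqref{eq:quad} at $w=\pm\mu v$ gives $|D_\xi-a_\xi|\le K\mu$. Since $\EE_\xi a_\xi=a$,
\[
a\,\EE_\xi D_\xi\ge a^2-|a|K\mu\ge\tfrac12(a^2-K^2\mu^2),\qquad D_\xi^2\le2a_\xi^2+2K^2\mu^2 .
\]
Now apply \eqref{eq:quad} to $f$ at $w=-\eta D_\xi v$. The next iterate $p^+=\Ret_pw$ satisfies
\begin{align}
\EE_\xi f(p^+)&\le f(p)-\eta a\,\EE_\xi D_\xi+K\eta^2\,\EE_\xi D_\xi^2\notag\\
&\le f(p)-\frac\eta2\Bigl[a^2-4K\eta\,\EE_\xi a_\xi^2-K^2\mu^2(1+4K\eta)\Bigr].\label{eq:line}
\end{align}
When $v$ is uniform, \eqref{eq:iso} and \eqref{eq:self} give
\begin{equation}\label{eq:avg}
\EE_v a^2=\frac{\|\nabla f(p)\|^2}{d},\qquad \EE_{v,\xi}\,a_\xi^2\le\frac{2L}{d}\bigl(f(p)-f^*+\sigma\bigr).
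\end{equation}
Put $\delta_t=\EE f(p_t)-f^*\ge0$ and $r_t=\EE\|\nabla f(p_t)\|^2$. Whenever $\delta_t$ is finite, averaging \eqref{eq:line} over $v_t$ and $p_t$ yields
\begin{equation}\label{eq:rec}
\delta_{t+1}\le\delta_t-\frac{\eta}{2d}\Bigl[r_t-8KL\eta(\delta_t+\sigma)-dK^2\mu^2(1+4K\eta)\Bigr].
\end{equation}

\medskip\noindent
\textbf{Step 3: induction.} Suppose that $r_1,\dots,r_T$ all exceed the right side of \eqref{eq:main}. If $t\le T$ and $\delta_t\le\Delta$, then the bracket in \eqref{eq:rec} exceeds $2d\Delta/(\eta T)$, so
\[
\delta_{t+1}<\delta_t-\Delta/T\le\Delta .
\]
Since $\delta_1=\Delta$, this applies to $t=1,\dots,T$ in turn. It gives $\delta_{T+1}<0$, a contradiction.
\end{proof}

\noindent\textit{Remark.} The law of $v$ enters only through \eqref{eq:avg}. For the rejection sampler, use Proposition~\ref{prop:sampling} there in place of \eqref{eq:iso}. This gives \eqref{eq:main} with $d+1$ in place of $d$ and $16$ in place of $8$.

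\section{Limitations}
Two further claims of \citet{MH26} are not recovered above, because they fail as stated. Neither is part of the statement of their Theorems 2.6, 2.7 or 2.9.

\paragraph{The Explicit Remainder}
Their appendix specifies the $\mathcal O(\mu^2)$ term of Theorem 2.7 as
\[
\mu^2\Bigl[\frac{4M_3^2}{3d^3}+\frac{M_4^2\mu^4}{288}\Bigr],
\]
where $M_k$ bounds $\|\nabla^kf\|_{\mathrm{HS}}$. Theorem~\ref{thm:mse} with $M=M_3$ implies this when $\mu^2\le48/d^4$, but it does not hold on their whole range of $\mu$.

Take $\RR^d$ with $d=20$, the admissible value $\mu^2=1/19$, $p=0$ and $f(x)=x_1(d\mu^2+\|x\|^2)$. Then $\nabla f(0)=d\mu^2e_1$ and $\widehat\nabla f(0;v)=(d+1)\mu^2v_1v$. By \eqref{eq:iso}, the mean-squared error exceeds $\|\nabla f(0)\|^2/d$ by $\mu^4(d-1)/d=0.05\,\mu^2$. With $\kappa=0$, $M_3^2=12(d+2)$ and $M_4=1$, the displayed expression is below $0.045\,\mu^2$.

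\paragraph{Returning to an Incomplete Metric}
Their Corollary 2.10(b) asserts convergence in the original Euclidean metric whenever its set of $\epsilon$-stationary points is compact. Take $\calM=(-1,1)$ with $x=\tanh y$, and the structure-preserving metric $g=dy^2=(1-x^2)^{-2}dx^2$. Let $\Ret=\exp$, $f_\xi=f=-x^2/2$ and $p_1=1/2$.

The function $f$ and all its $y$-derivatives are bounded, so all their assumptions hold. For $\epsilon<1/2$, the Euclidean $\epsilon$-stationary set is the compact interval $[-\epsilon,\epsilon]$. However, $f$ decreases in $|y|$, so its central difference is negative at every $y>0$. The iterates therefore move to the right, and their Euclidean gradient norm stays at least $1/2$.

\end{document}
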